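# Hiding Complementarity Constraints from Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract** Branch-and-cut solvers handle complementarity (SOS1) constraints with binary variables, general-purpose cuts, and knapsack cuts taken from one or a few rows. We show that the complementarity constraints of any bounded problem with continuous variables can be hidden from all these devices at once. Given a problem with $p$ complementary pairs and a multiple $n\ge p$ of 3, we construct an equivalent problem with $O(pn^4)$ additional variables and rows. It has the same linear relaxation in the original variables and the same total complementarity violation. For large $n$, no branch-and-cut tree with fewer than $2^{n^{1/5}}$ nodes removes even one point of that relaxation. The tree may branch on arbitrary hyperplanes. At any node it may add any inequality implied by $n^{1/10}$ aggregated rows together with all bound, integrality and SOS1 constraints. We assume that the auxiliary variables of the formulation need depend only on which variables are allowed to be nonzero. The construction preserves convexity of the violation, so the bound also holds on instances where one elementary complementarity cut removes any given infeasible point.

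**Keywords** complementarity · special ordered set · branch-and-cut · knapsack cut · multi-row cut · lower bound · monotone circuit

## 1 Introduction

A *complementarity constraint*, or *special ordered set of type 1* (SOS1), permits at most one variable of a given set to be nonzero. It models a choice among alternatives. It also expresses the optimality conditions of linear and quadratic programs, and so underlies bilevel and equilibrium models. A linear program (LP) with such constraints is a *complementarity-constrained optimization problem* (CCOP), and it is normally solved by branch-and-cut (B&C).

A common view is that these constraints need no cutting planes of their own. One models them with binary variables and relies on mixed-integer programming (MIP) cuts. De Farias, Kozyreff, and Zhao [9] challenged this view experimentally. They took one row at a time and added inequalities valid for that row and the SOS1 constraints. Solution times fell considerably, yet their best strategy solved only 39% of their continuous instances within an hour. This raises a question that experiments cannot settle. Suppose that MIP cuts and single-row SOS1 cuts were separated perfectly and applied repeatedly. Would they efficiently recover what other simple uses of complementarity yield?

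We prove that they can recover nothing, even together with multi-row cuts and general branching. We replace each complementary pair $(\xi,\eta)$ by a linear system with new complementary vectors $x,s\ge0$, in such a way that

$$x^\top s=\xi\eta$$

holds identically on the system. Anyone who multiplies variables sees that nothing has changed. But B&C cannot exclude any point of the original LP relaxation in fewer than $2^{n^{\Omega(1)}}$ steps (Theorem 1). This holds for every CCOP.

For example, every LP has an extended formulation on whose optimality conditions small B&C trees exclude no pair of primal and dual feasible solutions. The strong duality inequality alone excludes all nonoptimal pairs.

### 1.1 Notation, Cutting Plane Model, and Assumptions

Let $\Lambda_1,\dots,\Lambda_m$ be disjoint subsets of $\{1,\dots,d\}$ and let $u\in\mathbb R^d_+$. CCOP is:

$$
\begin{aligned}
\text{maximize}\quad & c^\top v\\
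\text{s.t.}\quad & Bv\le b &&(1)\\
&\{v_j:j\in\Lambda_i\}\text{ is SOS1},\quad i=1,\dots,m &&(2)\\
&0\le v\le u. &&(3)
\end{aligned}
$$

We call the constraints (1) *rows*. They may include equations. Let $P$ be the LP relaxation, defined by (1) and (3). Two distinct variables in the same SOS1 form a *complementary pair*. Let $p$ be the number of such pairs, and let the *violation* $\omega(v)$ be the sum of their products. A point $v\in P$ is feasible iff $\omega(v)=0$. Logarithms are to base 2.

A *pattern* $T$ selects one variable from each SOS1. Let $V_T$ be the box obtained from (3) by fixing the unselected variables of each SOS1 at zero.

A *formulation* consists of auxiliary variables $y$, a set $X$ of points $z=(v,y)$, and a polyhedron $Q\supseteq X$. The set $X$ represents all constraints other than the rows, namely bounds, SOS1 modeling and integrality. The polyhedron $Q$ is its linear relaxation.

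**Assumption 1.** For each pattern $T$ there is a vector $y(T)$ with $V_T\times\{y(T)\}\subseteq X$.

Assumption 1 holds for the three formulations considered in [9]: the usual MIP formulation, the logarithmic formulation, and the one without auxiliary variables. It remains true if we enlarge the bounds or add any number of variables that are functions of the binary variables. It rules out integrality constraints on $v$, and auxiliary variables that record digits or products of the entries of $v$.

**Definition 1** A *B&C tree with $t$-row cuts* is a finite rooted tree in which each node other than the root adds one linear inequality in $z$. The *region* of a node is the set of $z\in Q$ that satisfy the rows and the inequalities added on the path to that node. At each internal node one of two steps is taken.

- *Branching.* There are two children. Their inequalities may be strict, and every point of $X$ satisfies at least one of them.
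- *Cutting.* There is one child. We choose a system $Dz\le\beta$ of at most $t$ inequalities valid for the current region. The child adds any inequality $hz\le\gamma$ valid for $\{z\in X:Dz\le\beta\}$.

The tree *excludes* $v$ if no leaf region contains a point $(v,y)$.

We place no restriction on coefficients, on cut rank, or on the cost of separation. Branching includes SOS1 branching, general integer disjunctions, and division by any hyperplane. With $t=1$ we obtain every facet of the SOS1 knapsack polytope of any aggregated row, and every mixed 0-1 knapsack cut. Other standard families are covered as follows.

**Proposition 1**

(i) *Suppose that $t$ polyhedra cover $X$, and that an inequality is valid for the intersection of each of them with the LP relaxation of a node. Then it is a $t$-row cut. In particular, split cuts, which include Gomory, MIR and lift-and-project cuts, are 2-row cuts.*

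(ii) *Suppose that the formulation has $q$ binary variables and includes their pairwise products. Then a Lovász–Schrijver cut* [18] *on the binary variables, with or without squares, is a sum of $q+1$ 2-row cuts.*

*Proof* (i) Apply Farkas' lemma to each intersection. It writes the inequality, or $0\le-1$, as the sum of an inequality valid for the node and one valid for the covering polyhedron. Take the first summands as $Dz\le\beta$.

(ii) Such a cut states the nonnegativity of an affine function that equals, modulo $y_i^2=y_i$,

$$\sum_{i=1}^q\big(y_ig_i(z)+(1-y_i)g_i'(z)\big)+\text{a sum of squares of affine functions of }y_1,\dots,y_q.$$

Here $g_i$ and $g'_i$ are affine and nonnegative at the node. A product of $y_i$ with a variable other than $y_1,\dots,y_q$ occurs only in the $i$th term, so it cancels within that term. Each term therefore agrees on $X$ with an affine function of $z$. The $i$th term is nonnegative on $\{z\in X:g_i(z)\ge0,\ g'_i(z)\ge0\}$, and the sum of squares is nonnegative on $X$. □

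### 1.2 Previous Work

Cuts for complementarity constraints go back to Ibaraki [15] and Jeroslow [16]. The single-row polytope was studied by de Farias, Johnson, and Nemhauser [8] and by Del Pia, Linderoth, and Zhu [10]. Cuts based on products of variables appear in Nguyen et al. [20] and Mitchell et al. [19]. Kleinert et al. [17] showed computationally that a primal-dual inequality greatly helps in bilevel optimization.

Pudlák [22] obtained exponential lower bounds for Chvátal–Gomory cuts by converting proofs into monotone real circuits. Dash [6,7] extended the method to lift-and-project and split cuts, and Filmus, Hrubeš, and Lauria [11] to arbitrary cuts from few rows of a 0-1 program. The closest work is that of Gläser and Pfetsch [13], who extended it to branching on general disjunctions. Our Proposition 6 uses their binary search idea; see also Hrubeš and Pudlák [14].

Oliveira and Pudlák [21] separated cutting planes from the Lovász–Schrijver system. Sheshadri [25] proved exponential lower bounds for the latter on certain Boolean formulas. Basu et al. [3] compare branching with cutting in general. The lower bounds in these papers concern particular hard systems, whereas ours applies to a reformulation of any CCOP.

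Our circuit lower bound adapts the proof for perfect matching by Cavalar et al. [5]. That proof combines Razborov's approximation method [24] with the sunflower bounds of [1,4,23]. We need biased colorings and, as in [22], real-valued gates, so we give the argument in full. Boolean lower bounds for gap versions of matching are also known; see [2, Theorem 2.3].

Two steps are specific to the present paper. Proposition 3 encodes the matching problem by *nonnegative* vectors with a constant inner product, which is what preserves the violation. Proposition 5 handles cuts that use all SOS1 constraints at once. The argument of [11] does not apply to these cuts, because the SOS1 constraints link the two sides of the interpolation.

Section 2 gives the construction and states the main theorem. Section 3 proves the circuit lower bound, and Section 4 converts trees into circuits. Section 5 gives consequences, and Section 6 lists open questions.

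## 2 Polyhedral Results

Let $n=3k$ with $k\ge1$. Consider the complete bipartite graph with sides $I$ and $J$ of size $n$ and edge set $E=I\times J$. We identify subgraphs with subsets of $E$, and write $\delta(i)$ for the set of edges at a vertex $i$.

For $x\in\mathbb R^{E\times E}$ and $E',E''\subseteq E$, let $x(E',E'')=\sum_{e\in E'}\sum_{f\in E''}x_{ef}$. Let $Ax=0$ be the system

$$
\begin{aligned}
x(\delta(i),\{f\})-x(\delta(j),\{f\})&=0, && i\in I,\ j\in J,\ f\in E, &&(4)\\
x(\delta(i),\{f\})-x(\{f\},\delta(j))&=0, && i\in I,\ j\in J,\ f\in E, &&(5)\\
x(\delta(j),\delta(j'))-x(\delta(l),\delta(l'))&=0, && (j,j'),(l,l')\in J^2\text{ distinct}. &&(6)
\end{aligned}
$$

These equations are modeled on the linearization of the quadratic assignment problem in [12]. The matrix $A$ has $n^4$ columns, at most $3n^4$ rows, and entries in $\{0,\pm1\}$.

For a perfect matching $\sigma$, let $x^\sigma_{ef}=1$ if $e,f\in\sigma$, and $x^\sigma_{ef}=0$ otherwise. Since $x^\sigma(E',E'')=|\sigma\cap E'|\,|\sigma\cap E''|$, we have

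$$Ax^\sigma=0,\qquad \mathbf 1^\top x^\sigma=n^2.$$

**Definition 2** The *hidden instance* $H_n$ of a CCOP keeps its objective, rows and bounds, and drops (2). For each complementary pair $(\xi,\eta)$, taken in one fixed order, it has new vectors of variables $x,s,\pi$ and the constraints

$$
\begin{aligned}
&\mathbf 1^\top x=\xi,\qquad Ax=0,\qquad s=\eta\mathbf 1+A^\top\pi, &&(7)\\
&\{x_{ef},s_{ef}\}\text{ is SOS1},\qquad e,f\in E, &&(8)\\
&0\le x\le u_\xi\mathbf 1,\qquad 0\le s\le 9u_\eta\mathbf 1,\qquad 0\le\pi\le9u_\eta\mathbf 1. &&(9)
\end{aligned}
$$

**Proposition 2** *The LP relaxation of $H_n$ projects onto $P$, and its feasible set projects onto the feasible set of the CCOP. At every point of its LP relaxation, the violation of $H_n$ equals $\omega(v)$.*

*Proof* By (7),

$$x^\top s=\eta\,\mathbf 1^\top x+\pi^\top Ax=\xi\eta.$$

Summing over the pairs proves the last statement. Any $v\in P$ extends to the LP relaxation of $H_n$ by taking $x=(\xi/n^2)x^\sigma$, $\pi=0$ and $s=\eta\mathbf 1$. Both statements on projections follow. □

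**Example 1** Maximize $\xi$ subject to $\eta=1$, $\{\xi,\eta\}$ is SOS1, and $0\le\xi,\eta\le1$. After substituting $\eta=1$, the rows of $H_n$ are

$$\mathbf 1^\top x-\xi=0,\qquad Ax=0,\qquad s-A^\top\pi=\mathbf 1.$$

There are $n^4$ SOS1s of size two, and no bound exceeds 9. The LP bound is 1. Since $x^\top s=\xi$, the optimal value is 0. □

A *coloring* is a pair $\chi=(U,W)$ with $U\subseteq I$ and $W\subseteq J$. The vertices in $U\cup W$ have color 1, and the others have color 0. Let $G_\chi$ be the set of edges whose ends have the same color. We call $\chi$ *skew* if $|U|=2k$ and $|W|=k$. In that case $G_\chi$ contains no perfect matching.

**Proposition 3** *For each skew coloring $\chi$ there is a vector $\pi^\chi$ with entries in $\{0,1,9\}$ such that $s^\chi=\mathbf 1+A^\top\pi^\chi$ has entries in $\{0,9\}$ and $s^\chi_{ef}=0$ whenever $e\in G_\chi$.*

*Proof* Partition $U$ into sets $U_1,U_2$ of size $k$. Choose a map $i\mapsto j(i)$ that sends each of them bijectively onto $W$. For every $f\in U\times W$, give multiplier 9 to the rows (4) indexed by $(i,j(i),f)$ with $i\in U_1$, and to the rows (5) indexed by $(i,j(i),f)$ with $i\in U_2$.

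Partition $J^2$ into $k^2$ groups of nine, each containing one element of $W^2$. In each group, give multiplier 1 to the eight rows (6) in which $(j,j')$ is that element and $(l,l')$ is another member. All other multipliers are zero.

For $e=(i,j)$, let $U_e$ and $W_e$ be the indicators of $i\in U$ and $j\in W$. The rows (4) and (5) contribute

$$9(U_e-W_e)U_fW_f-9U_eW_eW_f$$

to the coefficient of $x_{ef}$. The rows (6) contribute $9W_eW_f-1$. Hence

$$s^\chi_{ef}=9W_f\big((U_e-W_e)U_f+W_e(1-U_e)\big)=
\begin{cases}
0,& U_e=W_e,\\
9U_fW_f,& U_e=1,\ W_e=0,\\
9(1-U_f)W_f,& U_e=0,\ W_e=1.
\end{cases}$$

The first case is the case $e\in G_\chi$. □

We can now state the main result, which is proved in Sections 3 and 4.

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Take any CCOP with $p$ complementary pairs, a positive multiple $n\ge p$ of 3, and a formulation of $H_n$ that satisfies Assumption 1. Let $t\ge1$. If a B&C tree with $t$-row cuts and $N$ nodes excludes some point of $P$, then*

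$$t\,(t^2+\log N)\ \ge\ c_0\,\frac{n^{1/3}}{(\log n)^{5/3}}.\tag{10}$$

For fixed $t$ this gives $N\ge2^{n^{1/3-o(1)}}$. For $t\le n^{1/10}$ and large $n$ it gives $N\ge2^{n^{1/5}}$.

**Example 1 (Continued)** A tree that proves any upper bound smaller than 1 excludes $(\xi,\eta)=(1,1)$. It therefore satisfies (10). □

## 3 A Lower Bound for Monotone Circuits

All functions in the following definition have a common domain and take values in totally ordered sets.

**Definition 3** A function $g$ *depends monotonically* on $g_1,\dots,g_j$ if $g(\alpha)\le g(\alpha')$ whenever $g_i(\alpha)\le g_i(\alpha')$ for all $i$. Given some *input* functions, a *monotone circuit of fan-in $\kappa$* is a nonempty sequence of functions, called *gates*. Each gate depends monotonically on between 1 and $\kappa$ inputs or earlier gates. The circuit computes its last gate.

Nonnegative linear combinations, maxima, minima and thresholds of the available functions are admissible gates, subject to the fan-in. In this section the domain is the set of graphs $G\subseteq E$, and the inputs are the $n^2$ edge indicators.

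We use the following result of Bell, Chueluecha, and Warnke [4, Theorem 3], based on [1,23]. It is stated there for $a\ge2$. For $a=1$ it follows from $(2/3)^r\le\varepsilon$.

**Lemma 1** *There is a constant $C_0\ge1$ such that the following holds for $a\ge1$, $0<\varepsilon\le1/2$ and $r\ge3C_0\log(a/\varepsilon)$. Let $\mathcal V$ be a family of at least $r^a$ sets of size $a$ in a finite ground set. Suppose that each nonempty set $Y$ lies in at most $r^{a-|Y|}$ members. Then a random set containing each element independently with probability $1/3$ contains a member of $\mathcal V$ with probability at least $1-\varepsilon$.* □

A *random coloring* puts each vertex of $I$ in $U$ with probability $2/3$ and each vertex of $J$ in $W$ with probability $1/3$, independently.

An *$\varepsilon$-sunflower* consists of a matching $K$ and a nonempty family $\mathcal F$ of matchings that properly contain $K$, subject to one condition. With probability at least $1-\varepsilon$, a random coloring $\chi$ must satisfy $S\setminus K\subseteq G_\chi$ for some $S\in\mathcal F$. The next lemma is the biased version of [5, Lemma 2].

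**Lemma 2** *Let $j\ge1$, $0<\varepsilon\le1/2$ and $r\ge3C_0\log(2j/\varepsilon)$. Every family of more than $(3jr^2)^j$ matchings with $j$ edges contains the family $\mathcal F$ of an $\varepsilon$-sunflower.*

*Proof* Label the vertices independently and uniformly from $\{1,\dots,j\}$. Call a matching *aligned* if both ends of each edge have the same label and different edges have different labels. This has probability $j!/j^{2j}\ge(3j)^{-j}$. Fix a labeling under which more than $r^{2j}$ members are aligned, and discard the other members. An aligned matching is determined by its vertex set.

Choose a maximal vertex set $Y$ that is covered by more than $r^{2j-|Y|}$ members, and let $\mathcal F$ consist of those members. Then $|Y|<2j$. By maximality, their vertex sets with $Y$ removed satisfy the hypothesis of Lemma 1. Let $K$ consist of the edges joining equally labeled vertices of $Y$. It is a proper submatching of every member of $\mathcal F$.

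Condition on the colors of $Y$, and give each vertex outside $Y$ a target color. If $Y$ has an equally labeled vertex on the opposite side, the target is the color of that vertex. Otherwise the target is 1. Vertices attain their targets independently, each with probability at least $1/3$.

By Lemma 1, with probability at least $1-\varepsilon$ some $S\in\mathcal F$ has all its vertices outside $Y$ at their targets. Then $S\setminus K\subseteq G_\chi$. □

**Theorem 2** *There is a constant $c_1>0$ with the following property. Let $\kappa\ge2$ and $\ell\ge1$ be integers with $\kappa\ell\le c_1n^{1/3}/(\log n)^{2/3}$. Suppose that a monotone circuit of fan-in $\kappa$ has value 1 on every perfect matching and value 0 on $G_\chi$ for every skew $\chi$. Then it has at least $2^\ell$ gates.*

*Proof* Put $w=\kappa\ell$, $\varepsilon=n^{-10w}$ and $r=3C_0\log(2w/\varepsilon)=O(w\log n)$. If $c_1$ is small enough, then $w\le n/3$ and $12wr^2\le n$. Let $\mathcal M_j$ be the set of matchings with at most $j$ edges. Then $|\mathcal M_w|\le(n^2+1)^w\le n^{3w}$.

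The domain is finite, so we may take all values to be real. If $g$ depends monotonically on $g_1,\dots,g_j$, then $g=\Phi(g_1,\dots,g_j)$ for a nondecreasing function $\Phi$ on $\mathbb R^j$. Indeed, let $\Phi(a)$ be the maximum of $g(G)$ over the graphs with $g_i(G)\le a_i$ for all $i$, or $\min g$ if there are none.

Call a function *simple* if it has the form

$$G\mapsto\max\{\varphi(S):S\in\mathcal M_\ell,\ S\subseteq G\}$$

for some real function $\varphi$. The inputs are simple and serve as their own approximations. We define a simple approximation $\tilde g$ for each gate $g$ in turn.

Let $g^*=\Phi(\tilde g_1,\dots,\tilde g_j)$, which is nondecreasing in $G$. Start with $\varphi=g^*$ on $\mathcal M_w$. While there is an $\varepsilon$-sunflower with $\mathcal F\subseteq\mathcal M_w$ and $\varphi(K)<\min_{S\in\mathcal F}\varphi(S)$, raise $\varphi(K)$ to this minimum. No new values are created, so there are at most $|\mathcal M_w|^2$ raises. Let $\tilde g$ be the simple function defined by the final $\varphi$.

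*Errors on colorings.* Initially the maximum of $\varphi(S)$ over $S\in\mathcal M_w$ with $S\subseteq G_\chi$ is at most $g^*(G_\chi)$. A raise changes this maximum only if $G_\chi$ contains $K$ and no member of $\mathcal F$. That event has probability at most $\varepsilon$. Hence, for a random coloring,

$$\Pr[\tilde g(G_\chi)>g^*(G_\chi)]\le n^{6w}\varepsilon\le n^{-8\ell}.\tag{11}$$

*Errors on perfect matchings.* Call $S\in\mathcal M_w$ *critical* if the final $\varphi$ satisfies $\varphi(S)>\varphi(K)$ for all $K\subsetneq S$. The family of an $\varepsilon$-sunflower cannot consist of critical matchings, since another raise would then be possible. By Lemma 2, at most $(3ir^2)^i$ critical matchings have $i$ edges.

Let $\sigma$ be a perfect matching. Each of $\tilde g_1(\sigma),\dots,\tilde g_j(\sigma)$ is attained on a submatching with at most $\ell$ edges. The union $S'$ of these submatchings lies in $\mathcal M_w$, and $\varphi(S')\ge g^*(S')=g^*(\sigma)$.

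A minimal $S\subseteq S'$ with $\varphi(S)\ge g^*(\sigma)$ is critical. If $\tilde g(\sigma)<g^*(\sigma)$, it has more than $\ell$ edges. A uniformly random $\sigma$ contains a given matching with $i\le w$ edges with probability $(n-i)!/n!\le(2/n)^i$. Thus

$$\Pr[\tilde g(\sigma)<g^*(\sigma)]\le\sum_{i=\ell+1}^{w}\left(\frac{6wr^2}{n}\right)^i\le2^{-\ell}.\tag{12}$$

*Conclusion.* Suppose that the circuit has $C<2^\ell$ gates, and let $F$ be its output. By (12), some $\sigma$ has no error at any gate. Induction over the gates gives $\tilde F(\sigma)\ge F(\sigma)=1$. So there is $S\in\mathcal M_\ell$ such that $\tilde F\ge1$ on every graph containing $S$.

If $\chi$ is skew and $S\subseteq G_\chi$, then $\tilde F(G_\chi)>F(G_\chi)$. By the same induction, the event in (11) then occurs at some gate.

The most likely values of $|U|$ and $|W|$ are $2k$ and $k$. So a random coloring is skew with probability at least $(n+1)^{-2}$. Given that it is skew, all vertices of $S$ have color 1 with probability at least $n^{-2\ell}$, because $\ell\le k$. Therefore

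$$Cn^{-8\ell}\ge(n+1)^{-2}n^{-2\ell}.$$

This gives $C\ge n^{6\ell}/(n+1)^2\ge2^\ell$, a contradiction. □

## 4 From Trees to Circuits

Fix a tree as in Theorem 1 that excludes $\bar v\in P$. We may assume that $t\le n$, since otherwise (10) is immediate. From now on $z$ comprises all variables of the formulation of $H_n$.

Add the equations $v=\bar v$ to the rows, so that every leaf region is empty. Replace $X$ by the union of the boxes in Assumption 1, so that $X$ is compact. All steps of the tree remain legal.

### 4.1 Test Points

For a perfect matching $\sigma$, let $T_\sigma$ be the pattern that selects $x_{ef}$ if $e\in\sigma$ and $s_{ef}$ otherwise, in every copy of (8). For a skew coloring $\chi$, take $s^\chi$ and $\pi^\chi$ from Proposition 3. Define vectors $z^\sigma$ and $z^\chi$ as follows. Each copy of (7) uses the values $(\bar\xi,\bar\eta)$ that its pair has in $\bar v$.

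| | $v$ | $x$ | $s$ | $\pi$ | $y$ |
|---|---|---|---|---|---|
| $z^\sigma$ | $\bar v$ | $(\bar\xi/n^2)x^\sigma$ | $0$ | $0$ | $y(T_\sigma)$ |
| $z^\chi$ | $0$ | $0$ | $\bar\eta s^\chi$ | $\bar\eta\pi^\chi$ | $0$ |

The finitely many sums $z^\sigma+z^\chi$ are the *test points*. They satisfy all rows, but they need not belong to $X$.

For $G\subseteq E$, let $Z(G)$ be the box of vectors that vanish outside the coordinates $s$ and $\pi$, satisfy (9), and have $s_{ef}=0$ for all $e\in G$ in every copy. This box shrinks as $G$ grows. Assumption 1 and Proposition 3 give

$$z^\sigma+Z(\sigma)\subseteq X,\qquad z^\chi\in Z(G_\chi).\tag{13}$$

**Proposition 4** *There is a tree with $N'\le12tN$ nodes, using only non-strict inequalities, in which:*

(i) *at a node with two children, every test point satisfies at least one of their inequalities;*

(ii) *at a node with one child, the new inequality is valid for $\{z\in X:Dz\le\beta\}$, where $Dz\le\beta$ consists of at most $t$ inequalities on the path;*

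(iii) *at a leaf, the rows and the inequalities on the path have no common solution.*

*Proof* Before each cut, branch successively on each inequality of $Dz\le\beta$ and its strict negation. Each negation leads to an empty leaf. The tree now has at most $(2t+1)N$ nodes.

Next consider a branching with halfspaces $L_1,L_2$. Choose closed halfspaces $L_1^*$ inside $L_1$ and $L_2^*$ inside the complement of $L_1$ that together contain all test points. Take $L_1^*=L_1$ if $L_1$ is closed. The compact set $X\cap L_2^*$ lies in $L_2$, so it lies in a closed halfspace $L_2'\subseteq L_2$. Branch on $L_1^*,L_2^*$, and add $L_2'$ as a 1-row cut in the second child. Regions only shrink, and (i) and (ii) hold.

Finally, take a Farkas certificate at each leaf. The part that comes from the inequalities of $Q$ sums to a single inequality valid for $X$. Add it as a cut with no rows to obtain (iii). Each of the last two changes at most doubles the number of nodes. □

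### 4.2 Shares

Consider a node of this tree with path inequalities $h_jz\le\gamma_j$. Give each of them a real parameter $\tau_j$. For $G\subseteq E$, we say that:

- a perfect matching $\sigma$ *fits* $(G,\tau)$ if $\sigma\subseteq G$ and $h_jz^\sigma\le\tau_j$ for all $j$;
- a skew coloring $\chi$ *fits* $(G,\tau)$ if $G\subseteq G_\chi$ and $\tau_j+h_jz^\chi\le\gamma_j$ for all $j$.

A *separator* for the node is a $\{0,1\}$-valued function of $(G,\tau)$ that is 1 when some $\sigma$ fits and 0 when some $\chi$ fits.

A *share* for a new inequality $hz\le\gamma$ is a function $\theta(G,\tau)\in\mathbb R\cup\{-\infty\}$ such that

$$hz^\sigma\le\theta\ \text{ whenever }\sigma\text{ fits},\qquad \theta+hz^\chi\le\gamma\ \text{ whenever }\chi\text{ fits}.\tag{14}$$

All circuits below have fan-in $\kappa=2t+1$. Their inputs are the edge indicators and the parameters $\tau_j$.

Suppose that a child adds $hz\le\gamma$, that $\theta$ is a share for this inequality, and that $F$ is a separator for the child. Put $\theta_0=\min_\sigma hz^\sigma$. Then

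$$\min\big\{[\theta\ge\theta_0],\ F(G,\tau,\max\{\theta,\theta_0\})\big\}\tag{15}$$

is a separator for the parent, where brackets denote an indicator. Indeed, if $\sigma$ fits, then $\theta\ge\theta_0$ and $\sigma$ fits $(G,\tau,\theta)$ at the child. If $\chi$ fits, then either $\theta<\theta_0$ or $\chi$ fits $(G,\tau,\theta)$ at the child.

It remains to compute shares. For cuts, the key observation is that a cut from $t$ rows uses the SOS1 constraints only through $n^{O(t)}$ weighted edge counts.

**Proposition 5** *An inequality added as in Proposition 4(ii) has a share computed by a monotone circuit with $n^{O(t^2)}$ gates.*

*Proof* Let the inequality be $hz\le\gamma$, and let $Dz\le\beta$ have $t'\le t$ rows. For $\rho=(\mu,\lambda)\in\mathbb R_+\times\mathbb R_+^{t'}$, define

$$\psi_G(\rho)=\max_{\zeta\in Z(G)}(\mu h-\lambda D)\zeta=\sum_i u_i\max\{0,\ \mu h_i-\lambda D_i\}.\tag{16}$$

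The sum is over the coordinates $i$ of $s$ and $\pi$ that $G$ does not force to zero. Here $u_i$ is the bound from (9), $h_i$ is the $i$th coefficient of $h$, and $D_i$ is the $i$th column of $D$. For fixed $\rho$, the function $-\psi_G(\rho)$ is affine and nondecreasing in the edge indicators.

There are $M\le4pn^4\le4n^5$ coordinates of $s$ and $\pi$. The hyperplanes $\mu h_i=\lambda D_i$ divide $\mathbb R_+^{t'+1}$ into pointed polyhedral cones. These cones do not depend on $G$, and every $\psi_G$ is linear on each of them.

Let $\mathcal R$ contain one generator of each of their extreme rays. Such a ray is determined by $t'$ hyperplanes, chosen among the above and the coordinate hyperplanes. Hence

$$|\mathcal R|\le(M+t+1)^t\le n^{7t}.$$

Fix $\sigma$. By (13), every $\zeta\in Z(\sigma)$ with $D(z^\sigma+\zeta)\le\beta$ satisfies $h(z^\sigma+\zeta)\le\gamma$. By LP duality there is $\rho^\sigma=(\mu,\lambda)\ge0$ such that one of the following holds:

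$$
\begin{aligned}
\mu=1\quad&\text{and}\quad\psi_\sigma(\rho^\sigma)+\lambda(\beta-Dz^\sigma)\le\gamma-hz^\sigma, &&(17)\\
\mu=0\quad&\text{and}\quad\psi_\sigma(\rho^\sigma)+\lambda(\beta-Dz^\sigma)<0. &&(18)
\end{aligned}
$$

The second alternative covers the case in which there is no such $\zeta$. By Carathéodory's theorem, $\rho^\sigma$ is a nonnegative combination of a set $\mathcal R_\sigma\subseteq\mathcal R$ of at most $t+1$ generators of a single cone.

Let $\tau_D$ be the vector of parameters of $Dz\le\beta$. With $\max\emptyset=-\infty$, define

$$\theta(G,\tau)=\max\big\{hz^\sigma:\ Dz^\sigma\le\tau_D,\ \ \psi_G(\rho)\le\psi_\sigma(\rho)\ \ \forall\rho\in\mathcal R_\sigma\big\}.\tag{19}$$

Note that (19) does not require $\sigma\subseteq G$. If $\sigma$ fits, then $Z(G)\subseteq Z(\sigma)$, so $\sigma$ qualifies in (19) and $hz^\sigma\le\theta$.

Suppose that $\chi$ fits and that $\sigma$ qualifies in (19). Then $z^\chi\in Z(G_\chi)\subseteq Z(G)$ and $D(z^\sigma+z^\chi)\le\beta$. Linearity on the cone gives $\psi_G(\rho^\sigma)\le\psi_\sigma(\rho^\sigma)$. Therefore

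$$\mu hz^\chi\le\mu hz^\chi+\lambda(\beta-Dz^\sigma-Dz^\chi)\le\psi_\sigma(\rho^\sigma)+\lambda(\beta-Dz^\sigma).$$

This rules out (18), and (17) gives $hz^\sigma+hz^\chi\le\gamma$. So $\theta$ is a share.

Each function $-\psi_G(\rho)$ with $\rho\in\mathcal R$ needs at most $n^2$ gates. Group the perfect matchings according to $\mathcal R_\sigma$. There are at most $(|\mathcal R|+1)^{t+1}=n^{O(t^2)}$ groups.

Within one group, the maximum (19) depends monotonically on the entries of $\tau_D$ and on at most $t+1$ of the functions $-\psi_G(\rho)$. It is therefore a single gate of fan-in at most $2t+1$. Taking the maximum over the groups completes the circuit. □

**Proposition 6** *Consider a node with two children. Suppose that a separator for one child is computed by a monotone circuit with $C$ gates. Then the inequality of the other child has a share computed with at most $n^2(\kappa+1)C+2$ gates.*

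*Proof* Let the first child add $h'z\le\gamma'$ and have separator $F$. Let the second add $hz\le\gamma$. List all perfect matchings, with repetitions, as $\sigma_1,\dots,\sigma_{2^{n^2}-1}$, so that $h'z^{\sigma_i}$ is nonincreasing in $i$.

Since $F$ is nondecreasing, the indices with $F(G,\tau,h'z^{\sigma_i})=1$ form an initial segment $\{1,\dots,a\}$, where $a=a(G,\tau)\ge0$. Put

$$\theta=\max_{i\le a}hz^{\sigma_i}.$$

If $\sigma_i$ fits $(G,\tau)$, then it fits $(G,\tau,h'z^{\sigma_i})$ at the first child. So $i\le a$ and $hz^{\sigma_i}\le\theta$.

If $\chi$ fits $(G,\tau)$ and $i\le a$, then $\chi$ cannot fit $(G,\tau,h'z^{\sigma_i})$ at the first child. Thus $h'(z^{\sigma_i}+z^\chi)>\gamma'$, and Proposition 4(i) gives $h(z^{\sigma_i}+z^\chi)\le\gamma$. So $\theta$ is a share.

We compute $a$ by binary search, following [13]. Write $a$ with $n^2$ binary digits, and let $a_j$ be the string of its first $j$ digits, ordered lexicographically. The function $a_0$ is constant. Digit $j+1$ equals $F(G,\tau,\tau^*(a_j))$, where $\tau^*(a_j)=h'z^{\sigma_i}$ and $i$ has binary digits $a_j10\cdots0$.

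For each gate or used input $g$ of the circuit for $F$, define

$$\hat g(G,\tau)=\big(a_j,\ g(G,\tau,\tau^*(a_j))\big),$$

with pairs ordered lexicographically. If $g$ depends monotonically on some functions $g_i$, then $\hat g$ depends monotonically on the $\hat g_i$. To see this, compare two arguments at which all $\hat g_i$ are weakly increasing. If $a_j$ strictly increases, so does $\hat g$. Otherwise $a_j$ is unchanged, and the original dependence applies.

If $g$ is the last input, then $\hat g$ depends monotonically on $a_j$. If it is another input, then $\hat g$ depends monotonically on $a_j$ and $g$. Hence $a_{j+1}=\hat F$ needs at most $(\kappa+1)C$ new gates. Finally, $\theta$ depends monotonically on $a_{n^2}$. □

*Proof of Theorem 1* We construct separators from the leaves upward.

At a leaf, Proposition 4(iii) and Farkas' lemma give $\lambda\ge0$ such that $h=\sum_j\lambda_jh_j$ satisfies $hz>\sum_j\lambda_j\gamma_j$ at every solution of the rows. This includes all test points. The function

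$$\Big[\sum_j\lambda_j\tau_j\ge\min_\sigma hz^\sigma\Big]$$

is 1 if some $\sigma$ fits. If $\chi$ fits, then for every $\sigma$,

$$\sum_j\lambda_j\tau_j\le\sum_j\lambda_j\gamma_j-hz^\chi<hz^\sigma,$$

so the function is 0. This separator needs at most $N'+1$ gates.

At a node with one child, use Proposition 5 and (15). At a node with two children, apply Proposition 6 to the separator of the child with the smaller subtree, and use (15) with the other child.

Each node thus contributes at most $N'+n^{O(t^2)}$ gates of its own. The gate count of a smaller child is multiplied by $n^2(\kappa+1)$, and that of any other child by 1. A path from the root enters a smaller child at most $\log N'$ times. So the separator of the root has at most

$$N'\big(N'+n^{O(t^2)}\big)\big(n^2(\kappa+1)\big)^{\log N'}=n^{O(t^2+\log N)}$$

gates, with absolute implied constants.

The root has no parameters. Its separator is therefore 1 on every perfect matching and 0 on $G_\chi$ for every skew $\chi$. Let

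$$\ell=\left\lfloor\frac{c_1n^{1/3}}{(2t+1)(\log n)^{2/3}}\right\rfloor.$$

By Theorem 2, the circuit has at least $2^\ell$ gates; this is trivial if $\ell=0$. Hence $\ell+1=O((t^2+\log N)\log n)$, which gives (10). □

## 5 Consequences

Throughout this section $n$ is as in Theorem 1 and, except in Section 5.3, formulations satisfy Assumption 1.

### 5.1 CCOP with Convex Violation

The violation is convex on $P$ for monotone linear complementarity problems. These include the optimality conditions of LPs and of convex quadratic programs. For such problems, cutting off an infeasible point is elementary; see [19].

**Corollary 1** *Suppose that $\omega$ is convex on $P$, and let $\bar v\in P$ be infeasible. Then the violation of $H_n$ is convex on its LP relaxation, and one gradient inequality excludes $\bar v$. Every B&C tree for $H_n$ with $t$-row cuts and $N$ nodes that excludes $\bar v$ satisfies (10).*

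*Proof* Convexity follows from Proposition 2. Every feasible $v$ satisfies

$$\omega(\bar v)+\nabla\omega(\bar v)^\top(v-\bar v)\le\omega(v)=0,$$

and $\bar v$ violates this linear inequality. The last statement is Theorem 1. □

For optimality conditions, hiding amounts to reformulating the underlying problem. Consider an LP

$$\min\{c^\top\xi:B\xi=b,\ \xi\ge0\}$$

with $p$ variables, and its extended formulation

$$\min\{c^\top\xi:\ B\xi=b,\ \ \mathbf 1^\top x^j=\xi_j,\ Ax^j=0,\ x^j\ge0\ \ (j=1,\dots,p)\}.\tag{20}$$

The dual constraints of (20) are

$$B^\top\lambda+\eta=c,\qquad s^j=\eta_j\mathbf 1+A^\top\pi^j\ge0.$$

Complementary slackness pairs $x^j$ with $s^j$. So the optimality conditions of (20) contain exactly the systems (7) and (8).

**Corollary 2** *Let $\bar\xi$ and $(\bar\lambda,\bar\eta)$ be any primal and dual feasible solutions of the original LP. Impose on the optimality conditions of (20) any bounds that admit these solutions and all values $0\le x^j\le\bar\xi_j\mathbf 1$ and $0\le s^j,\pi^j\le9\bar\eta_j\mathbf 1$. Every B&C tree with $t$-row cuts and $N$ nodes that excludes $(\bar\xi,\bar\lambda,\bar\eta)$ satisfies (10).*

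*Proof* Translate $\lambda$ so that $\bar\lambda\ge0$, and view the optimality conditions of the original LP as a CCOP with $u=(\bar\xi,\bar\lambda,\bar\eta)$. The given system is its hidden instance with possibly larger bounds. Larger bounds preserve Assumption 1, so Theorem 1 applies. □

This holds however large the duality gap is. By contrast, the single inequality $c^\top\xi\le b^\top\lambda$ excludes all nonoptimal pairs.

### 5.2 CCOP with Nonnegative Data

The instances of [9] have nonnegative rows and positive right-hand sides. The lower bound persists in that class.

**Corollary 3** *There is a CCOP with $O(n^4)$ variables and rows, SOS1s of size two, positive right-hand sides, and nonnegative integer data bounded by a polynomial in $n$, with the following properties. Its LP bound exceeds its optimal value by 1. Every B&C tree with $t$-row cuts and $N$ nodes that improves the LP bound satisfies (10).*

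*Proof* Write the rows of Example 1 as $Cv=g$, with $v=(\xi,x,s,\pi)$ and bounds $0\le v\le u$. Split $C=C^+-C^-$ into its positive and negative parts. Introduce variables $0\le v'\le u$, and replace the rows by

$$v+v'\le u,\qquad C^+v+C^-v'\le g+C^-u.$$

Each equation has a negative coefficient or right-hand side 1, so the new right-hand sides are positive.

Let $\Delta\ge0$ be the sum of the slacks of these rows, and maximize $\xi-29n^4\Delta$. Up to an additive constant, this objective has nonnegative coefficients. The LP bound is 1.

Every entry of $Cv-g$ has absolute value at most $\Delta$. Hence every feasible point satisfies

$$0=x^\top s=\xi+(\mathbf 1^\top x-\xi)+\pi^\top Ax+x^\top(s-\mathbf 1-A^\top\pi)\ge\xi-29n^4\Delta.$$

The optimal value is therefore 0. It is attained at $\xi=0$, $x=0$, $\pi=0$, $s=\mathbf 1$ and $v'=u-v$.

Given a tree that improves the LP bound, substitute $v'=u-v$ and add the rows $Cv=g$. Then $\Delta=0$, Assumption 1 still holds, and all steps remain legal. The result is a tree for Example 1 that excludes $\xi=1$. □

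### 5.3 Limits of the Theorem

Assumption 1 cannot simply be dropped. Suppose that all variables in Example 1 must be multiples of $1/K$ for a positive integer $K$. Multiply the equations by successive powers of a large integer and add them. The resulting equation has the same bounded grid solutions as the whole system, so $\xi\le0$ is a 2-row cut. This is the aggregation used in [11]. Exact cuts from few rows can thus be far stronger for integer variables than for continuous ones.

The theorem also does not extend to reformulation-linearization with products of continuous variables. One round of it reproduces the proof of Proposition 2 and recovers the linearized equation $\xi\eta=0$.

## 6 Summary of Conclusions and Further Research

For bounded CCOP with continuous variables, and formulations satisfying Assumption 1:

- every instance has an equivalent one of polynomial size on which B&C needs $2^{n^{\Omega(1)}}$ nodes to exclude any point of the original LP relaxation;
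- this holds with hyperplane branching and with exact cuts of any rank from up to $n^{1/10}$ aggregated rows, which include all split cuts and all SOS1 knapsack cuts;
- the obstruction occurs for the optimality conditions of LPs, where one complementarity cut suffices, and for problems with nonnegative data.

The hidden instances are designed to be hard, and we make no claim about typical instances. Three questions remain open here:

- Our test points rely on heavy degeneracy. Does the bound hold, in the same model, for random LPs or for linear complementarity problems with a positive definite matrix?
- Does it extend to iterated Sherali–Adams or Lasserre cuts of level two or more on the binary variables?
- For fixed $t$, Example 1 has $m=n^4$ SOS1s and needs $2^{m^{1/12-o(1)}}$ nodes. Can the exponent $1/12$ be raised to 1, by this or another construction?
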